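\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Fwd}{\mathit{Fwd}}
\newcommand{\Bwd}{\mathit{Bwd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jac}{\mathrm{D}}

\title{Semidefinite Programming Generically Matches Quantifier Elimination in Verifying Bounded Nonlinear Loops by Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantifier elimination can find any semialgebraic invariant of a polynomial program. Completeness theorems for semidefinite programming (SDP), by contrast, assume some margin or non-degeneracy. We prove that for generic programs a margin follows from the existence of a semialgebraic invariant alone.

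We consider loops whose precondition, guards and unsafe set are bounded and are given by Boolean combinations of polynomial inequalities, the precondition using its own polynomials. The updates have degree bounds of at least two, and all coefficients $\theta$ up to the degree bounds are parameters. Given such a format, a bound on the states and coefficients, and an integer $D$, one can compute a nonzero polynomial $\Delta$ with the following property. If $\Delta(\theta)\ne0$ and the program has a semialgebraic invariant of degree at most $D$, then it stays safe under noise of size $|\Delta(\theta)|$, it has a strict invariant given by one polynomial of degree at most $1/|\Delta(\theta)|$, and an SDP hierarchy synthesizes a nonempty invariant cluster for it. Hence, for almost every such program, SDP with polynomial templates proves safety exactly when some semialgebraic invariant does.
\end{abstract}

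\section{Introduction}

A safety proof in the style of Floyd and Hoare rests on an inductive invariant. For polynomial programs, quantifier elimination decides whether a given semialgebraic template contains one \cite{Kapur}. Applied to all templates in turn, it succeeds exactly on the programs that have a semialgebraic invariant. Its cost has motivated numerical methods based on sums of squares.

Wang, Xue, Zhan, Zhi and Yang \cite{Wang} (see also \cite{Wu}) use an SDP hierarchy of Lasserre \cite{Lasserre} to compute \emph{invariant clusters}, which are sets of valid instances of a template. Their weak completeness theorem assumes that the set of valid parameters has an interior point and that certain value functions vanish only on null sets. They argue informally that the second assumption rarely fails, and they obtain no completeness theorem for general semialgebraic templates. The semi-completeness theorem of \cite{Chatterjee} likewise relies on strict positivity. It is thus natural to ask how many programs can be verified symbolically but not numerically.

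Much is known once robustness is assumed. Safety under small noise is semi-decidable \cite{Franzle,AB} and yields barrier certificates \cite{Ratschan}, including polynomial ones \cite{Bournez}. For polynomial differential equations on bounded time horizons, a weaker form of robust safety has a complete axiomatization \cite{PQ}. These results do not say that a typical noise-free program is robust. Genericity results are known when arbitrary continuous or $C^1$ perturbations are allowed \cite{Neumann,BC}. Such perturbations can be localized, whereas a perturbation of a polynomial of fixed degree cannot. For the complex quadratic family, the completeness result of \cite{Neumann} is conditional on the density of hyperbolicity.

In this paper we answer the question for loops with a bounded precondition, bounded guards and a bounded unsafe set. The updates have degree bounds of at least two, and the precondition has its own tests. The guards may overlap and may share tests, so nondeterminism and if-then-else are both covered. Genericity refers to all coefficients up to the degree bounds. For this class our contributions are as follows.
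\begin{enumerate}
\item Outside a computable algebraic hypersurface $\{\Delta=0\}$, a semialgebraic invariant of degree at most $D$ forces safety under noise of size $|\Delta(\theta)|$ (Theorem~\ref{thm:margin}). The polynomial $\Delta$ depends only on $D$, the format and the bound. The invariant may have any Boolean structure and need not have any margin.
\item Such a program has a strict polynomial invariant of degree $O(1/|\Delta(\theta)|)$, and the SDP hierarchy for the full polynomial template finds a nonempty cluster (Theorem~\ref{thm:main}). So the symbolic and the numerical method verify the same programs up to a null set. We also obtain a smoothed degree bound and a statement for rational coefficients.
\item The main algebraic ingredient is that a generic tuple of polynomial maps of degrees at least two has no long non-repeating path inside a hypersurface of given degree, in whatever order the maps are applied (Theorem~\ref{thm:generic}). The closest earlier result, which suggested this one, is Fakhruddin's theorem that infinite orbits of a single generic endomorphism of $\mathbb{P}^n$ are Zariski dense \cite{Fakhruddin}.
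\end{enumerate}
The last steps, from robust safety to a polynomial invariant and then to a cluster, are standard, and we include them to be self-contained. We do not claim that every generic safe program has a semialgebraic invariant. We give no explicit bound on $\deg\Delta$ or on the relaxation order.

Section~\ref{sec:overview} presents an example and the plan of the proof, and Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:regular} establishes the algebraic properties of generic programs. Section~\ref{sec:robust} derives robust safety from them. Section~\ref{sec:sdp} proves the completeness results, and Section~\ref{sec:conclusion} concludes.

\section{Overview}\label{sec:overview}

\subsection{An Example}
One might hope that, for a fixed template, a nonempty set of valid parameters generically has an interior point. The following loop shows that this is false.
\begin{verbatim}
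    // Precondition:  x^2 + (y - 1/2)^2 <= 1/100
    while (x*x + y*y <= 1) { (x, y) = (2*x, 3*y); }
    // Postcondition: x^2 <= 2*y^2    (state space: x^2 + y^2 <= 16)
\end{verbatim}
Perturb all coefficients of degree at most two slightly, and call the resulting update $f$. As the template take the double cone $C_a=\{(x-a_1)^2\le(y-a_2)^2\}$ with $a\in[-\frac14,\frac14]^2$. Since $\Jac f$ is close to $\mathrm{diag}(2,3)$, the cone whose apex is the fixed point of $f$ near the origin is an invariant.

No other parameter is valid. Suppose that $C_a$ is an invariant and that $f(a)\neq a$ lies, say, in its upper half. The vertical segment from $a$ to $(a_1,-\frac12)$ is mapped to a curve in $C_a$ that ends in the lower half, so the curve passes through $a$. Thus an interior point of both the cone and the guard is mapped to the apex. This is impossible because $f$ is an open map on the guard.

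For a whole open set of programs, therefore, the valid set is a single point, and the weak completeness theorem of \cite{Wang} does not apply to this template. Yet all programs close enough to the one displayed have the strict invariant $x^2-y+0.35\le0$. A generic completeness theorem has to replace the given invariant by another one.

\subsection{From an Invariant to a Margin}
Suppose that a slightly noisy run escapes from a semialgebraic invariant. The boundary of the invariant lies in an algebraic hypersurface. A quick escape would converge, as the noise tends to zero, to an exact escape, so the run must stay near the hypersurface for a long time. For a generic program this can happen only along one of finitely many hyperbolic cycles. Near such a cycle, a noisy run is shadowed by an exact run. That exact run escapes as well, which is a contradiction. All hypotheses of this argument concern boundedly many steps, so the margin it produces is a semialgebraic function of the coefficients.

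\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notions}
Over $\R$ and $\C$ we use Euclidean norms. We write $\B(x,\delta)$ for a closed ball and $\mu$ for Lebesgue measure. We use effective quantifier elimination for real closed and for algebraically closed fields \cite{BPR}.

\begin{definition}[Format and Program]\label{def:format}
A \emph{format} specifies a number $n\geq1$ of variables together with
\begin{itemize}
\item degree bounds $d_1,\dots,d_k\ge2$ for polynomial \emph{updates} $f_i:\R^n\to\R^n$;
\item degree bounds $e_1,\dots,e_m\ge1$ for polynomial \emph{tests} $c_j$, which are divided into two disjoint groups, the initial tests and the loop tests;
\item Boolean formulas in the atoms $c_j\le0$ that define a set $\Pre$ from the initial tests and sets $G_1,\dots,G_k,\Bad$ from the loop tests.
\end{itemize}
A \emph{program} of this format is a vector $\theta\in\R^\nu$ listing all coefficients of the $f_i$ and $c_j$ up to their degree bounds. It starts in $\Pre$, and at each step it chooses some $i$ with $x\in G_i$ and sets $x:=f_i(x)$. It is \emph{safe} if it never reaches $\Bad$.
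\end{definition}

For a Hoare triple as in \cite{Wang}, $\Bad$ says that no guard holds and the postcondition fails. The inequalities describing the compact state space are conjoined to the guards and to $\Bad$.

A \emph{cell} of a group of tests imposes either $c_j\le0$ or $c_j>0$ for each test of the group. Each set $X\in\{\Pre,G_i,\Bad\}$ is the union of the cells selected by its formula. Making all inequalities in these cells strict gives an open set $X^-$. Making them all weak gives \emph{closed cells}, whose union is $X^+$. Thus $X^-\subseteq X\subseteq X^+$.

For an integer $M\geq1$, a program is \emph{$M$-bounded} if $\theta\in[-M,M]^\nu$ and $\Pre^+$, all $G_i^+$ and $\Bad^+$ lie in $\B:=\B(0,M)$. It is \emph{bounded} if it is $M$-bounded for some $M$.

\subsection{Invariants and Robust Safety}

\begin{definition}[Invariant]
A set $I\subseteq\R^n$ is an \emph{invariant} if $\Pre\subseteq I$, $f_i(I\cap G_i)\subseteq I$ for all $i$, and $I\cap\Bad=\emptyset$. It is \emph{semialgebraic of degree at most $D$} if it is a Boolean combination of sign conditions on nonconstant real polynomials whose degrees add up to at most $D$.
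\end{definition}

\begin{definition}[Strict Polynomial Invariant]
A polynomial $P$ is a \emph{strict polynomial invariant} if $P<0$ on $\Pre^+$, $P>0$ on $\Bad^+$, and $P(f_i(x))<0$ whenever $x\in G_i^+$ and $P(x)\le0$.
\end{definition}
In this case $\{P\le0\}$ is an invariant.

\begin{definition}[Robust Safety]
An \emph{$\eps$-trace} of length $\ell\ge0$ consists of points $x_0,\dots,x_\ell\in\R^n$ and labels $i_0,\dots,i_{\ell-1}$ such that $x_s\in G_{i_s}^+$ and $\|x_{s+1}-f_{i_s}(x_s)\|\le\eps$ for $s<\ell$. A \emph{trace} is a $0$-trace. The program is \emph{$\eps$-safe} if no $\eps$-trace starts within distance $\eps$ of $\Pre^+$ and ends in $\Bad^+$.
\end{definition}

\subsection{Sum-of-squares Relaxations}
For a set $\mathbf K=\{g_1\ge0,\dots,g_b\ge0\}$, let $\mathbf M_r(\mathbf K)$ consist of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which all $\sigma_j$ are sums of squares of degree at most $2r$. We always include a ball constraint among the $g_j$. Putinar's theorem \cite{Putinar} then says that every polynomial that is positive on $\mathbf K$ lies in $\mathbf M_r(\mathbf K)$ for large $r$.

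The full template of degree $q$ is $P_a(x)=\sum_{|\alpha|\le q}a_\alpha x^\alpha$, where $a$ ranges over the cube $\mathcal A=\{a: 1-a_\alpha^2\ge0\text{ for all }\alpha\}$. To each closed cell $Z$ of $\Pre$, $G_i$ or $\Bad$ we attach a set and a polynomial:
\[
(\mathbf K_Z,l_Z)=
\begin{cases}
(\mathcal A\times Z,\ P_a(x))&\text{for }\Pre,\\
(\{(a,x)\in\mathcal A\times Z:P_a(x)\le0\},\ P_a(f_i(x)))&\text{for }G_i,\\
(\mathcal A\times Z,\ -P_a(x))&\text{for }\Bad.
\end{cases}
\]
A cell that occurs in several of these sets is counted once for each. The relaxation of order $r$ is the SDP
\begin{equation}\label{eq:sdp}
\inf\Bigl\{\int_{\mathcal A}p\,d\mu\ :\ p\in\R[a],\ \deg p\le2r,\ \ p-l_Z\in\mathbf M_r(\mathbf K_Z),\ \ p+1\in\mathbf M_r(\mathcal A)\Bigr\}.
\end{equation}
Let $p_{Z,r}$ be any feasible solution whose value is within $1/r$ of the infimum. The synthesized \emph{cluster} is
\[
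R_{q,r}=\{a\in\mathcal A:p_{Z,r}(a)<0\text{ for all }Z\},
\]
taken to be empty if some relaxation is infeasible. This is the hierarchy of \cite{Wang,Lasserre}, written cell by cell, with strict inequalities and with the exit condition in contrapositive form.

\section{Regularity of Generic Programs}\label{sec:regular}

In this section the coefficients and states lie in an algebraically closed field of characteristic zero, and the guards are ignored. A \emph{path} of length $\ell$ consists of points $x_0,\dots,x_\ell$ and labels $i_0,\dots,i_{\ell-1}$ with $x_{s+1}=f_{i_s}(x_s)$. We write $F_s=f_{i_{s-1}}\circ\dots\circ f_{i_0}$, with $F_0$ the identity. The path is a \emph{lasso} if $x_\ell=x_s$ for some $s<\ell$, and a \emph{cycle} if this holds with $s=0$.

\begin{definition}[Regularity]
Let $N\ge1$. A program is \emph{$(D,N)$-regular} if its paths of length at most $2N+1$ have the following properties.
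\begin{enumerate}[label=(R\arabic*)]
\item If a nonzero polynomial of degree at most $D$ vanishes at all points of a path of length $N$, then the path has a repeated point.
\item Lassos with the same initial point $x_0$ have the same first label $i_0$, and $\Jac f_{i_0}(x_0)$ is invertible.
\item For a cycle, $\Jac F_\ell(x_0)$ has no eigenvalues $\lambda,\lambda'$, equal or not, with $\lambda\lambda'=1$.
\item No test vanishes anywhere on a path that has a repeated point.
\item For every path, the gradients $\nabla(c_j\circ F_s)(x_0)$, indexed by the pairs $(s,j)$ with $c_j(x_s)=0$, are linearly independent.
\end{enumerate}
\end{definition}

For fixed $D$ and $N$, each property is a first-order condition on $\theta$. By quantifier elimination it is equivalent to a Boolean combination of equations given by nonzero polynomials in $\Q[\theta]$. Its truth value is the same at all points where none of these polynomials vanishes. If that value is true, we say that the property \emph{holds generically}. To prove this it suffices to verify the property on a nonempty Euclidean open subset of $\C^\nu$. It also suffices to verify it at one point, over any of our fields, whose coordinates are algebraically independent over $\Q$.

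\subsection{Transversality of the Tests}

\begin{lemma}\label{lem:transverse}
For every $N$, property (R5) holds generically.
\end{lemma}
\begin{proof}
There are finitely many label sequences, so we may fix one, $i_0,\dots,i_{\ell-1}$. Consider homogeneous maps $H_i:\C^n\to\C^n$ of degrees $d_i$ and forms $C_j$ of degrees $e_j$. Put $H^s=H_{i_{s-1}}\circ\dots\circ H_{i_0}$ and $C_{s,j}=C_j\circ H^s$ for $0\le s\le\ell$. Call $(H,C)$ \emph{transverse} if, at each $y\ne0$, the $C_{s,j}$ that vanish at $y$ have independent gradients. By compactness of the unit sphere, this is an open condition on $(H,C)$.

For $n=1$, the data $H_i=y^{d_i}$, $C_j=y^{e_j}$ are transverse. Given transverse data on $\C^n$, we construct a program on $\C^n$ whose homogenization is transverse on $\C^{n+1}$. By induction, such a program then exists for every $n$.

Choose nonzero $\gamma_1,\dots,\gamma_m\in\C$ with the following property: for each $b\le\ell$ and each $y\neq0$, the members of the family
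\begin{equation}\label{eq:family}
(C_{b,j}-\gamma_j)_j,\qquad(C_{s,j})_{s>b,\,j}
\end{equation}
that vanish at $y$ have independent gradients. Almost every choice works. Indeed, each intersection of hypersurfaces $C_{s,j}=0$ is a manifold away from the origin, and we apply Sard's theorem to the restrictions of the maps $(C_{b,j})_{j\in J}$, $J\subseteq\{1,\dots,m\}$, to these manifolds.

Put $f_i=\Lambda H_i$ and $c_j=C_j-\gamma_j$. We claim that this program satisfies (R5) for our label sequence when $\Lambda>0$ is large. Otherwise there are violating initial points $x$ along a sequence $\Lambda\to\infty$. They are nonzero, because no test vanishes at the common fixed point $0$. Write $x=\kappa_0y$ with $\kappa_0>0$ and $\|y\|=1$. Then
\[
F_s(x)=\kappa_sH^s(y),\qquad \kappa_{s+1}=\Lambda\kappa_s^{d_{i_s}}.
\]
Pass to a subsequence on which $y\to y^*$, each $\kappa_s$ converges in $[0,\infty]$, and the set $W$ of vanishing pairs $(s,j)$ is constant. The gradient of $c_j\circ F_s$ at $x$ is a nonzero multiple of $\nabla C_{s,j}(y)$. Hence the gradients $\nabla C_{s,j}(y^*)$, $(s,j)\in W$, are dependent.

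For $(s,j)\in W$ we have $C_{s,j}(y)=\gamma_j\kappa_s^{-e_j}$, so $\lim\kappa_s>0$. If $\lim\kappa_s=\infty$, then $C_{s,j}(y^*)=0$. By transversality this cannot be the case for all pairs in $W$, so some index $b$ has $0<\lim\kappa_b<\infty$. By the recursion, the limits are $0$ before $b$ and $\infty$ after $b$. A suitable positive multiple of $y^*$ is therefore a common zero of the members of \eqref{eq:family} indexed by $W$, and their gradients there are dependent. This contradicts the choice of $\gamma$ and proves the claim.

The homogenization of this program consists of the maps $(u,x)\mapsto(u^{d_i},\Lambda H_i(x))$ and the forms $C_j(x)-\gamma_ju^{e_j}$. It is transverse. At points with $u=1$ the relevant $x$-gradients are independent by the claim, and at points with $u=0$ they are independent by transversality of $(H,C)$. This completes the construction.

By openness, all nearby complex programs have transverse homogenizations. If a form vanishes at $(1,x)$, Euler's identity gives $\partial_u=-x\cdot\nabla_x$ for it at that point. So independence of the full gradients implies independence of the $x$-gradients, and (R5) holds on a nonempty open subset of $\C^\nu$.
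\end{proof}

\subsection{An Expanding Program}
We verify the remaining properties for one program with algebraically independent coefficients. We choose it over a valued field, where its bounded dynamics is a full shift.

Let $\K$ be the completion of an algebraic closure of $\C((t))$. This is an uncountable algebraically closed field with a non-archimedean absolute value that is trivial on $\C$, and $\tau:=|t|<1$. Its valuation ring $\cO$ has residue field $\C$. On $\K^n$ we use the maximum norm.

Take polynomial maps $g_i:\C^n\to\C^n$ of degrees $d_i$ whose coefficients, taken together, are algebraically independent. The leading forms of each $g_i$ have no common zero except $0$, the roots of each $g_i$ are simple, and different $g_i$ share no root. Indeed, these properties together define a Zariski open set over $\Q$, which contains the maps $(x_1^{d_i}-i^{d_i},\dots,x_n^{d_i}-i^{d_i})$, $1\le i\le k$. Let $\Bbbk\subset\C$ be the algebraic closure of the field generated by the coefficients of the $g_i$. Let $A$ be a complex $n\times n$ matrix whose entries are algebraically independent over $\Bbbk$, and set
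\[
f_i=t^{-1}A^{-1}g_i .
\]
Choose the coefficients of the tests in $\C$, algebraically independent over $\Bbbk(A)$. The coefficients of the $g_i$ are algebraically independent over $\Q(A,t)$, and those of the $f_i$ arise from them by an invertible linear map over that field. So all $\nu$ coefficients of this \emph{expanding program} are algebraically independent over $\Q$.

The condition on the leading forms gives
\begin{equation}\label{eq:escape}
\|x\|>1\ \Longrightarrow\ \|f_i(x)\|=\tau^{-1}\|x\|^{d_i}.
\end{equation}
Hence $f_i(x)\in\cO^n$ forces $x\in\cO^n$, and the residue of $x$ is then a root of $g_i$. Conversely, let $\rho$ be a root of $g_i$ and $M_\rho=\Jac g_i(\rho)^{-1}$. By Hensel's lemma, every $y\in\cO^n$ has exactly one $f_i$-preimage $\varphi_\rho(y)$ with residue $\rho$. Expanding $g_i$ at $\rho$ gives
\begin{equation}\label{eq:branch}
\|\varphi_\rho(y)-\rho\|\le\tau,\qquad
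\|\varphi_\rho(y)-\varphi_\rho(y')-tM_\rho A(y-y')\|\le\tau^2\|y-y'\|.
\end{equation}

\begin{lemma}\label{lem:lasso}
The expanding program satisfies (R2), (R3) and (R4) for every $N$.
\end{lemma}
\begin{proof}
By \eqref{eq:escape}, a lasso lies in $\cO^n$. The residue of its initial point is a root of $g_{i_0}$, which determines $i_0$. Since the root is simple, $t\,\Jac f_{i_0}(x_0)\in\mathrm{GL}_n(\cO)$. This proves (R2). It also shows that for a cycle all eigenvalues of $\Jac F_\ell(x_0)$ have absolute value $\tau^{-\ell}>1$, which proves (R3).

Suppose that a path has $x_s=x_{s'}$ with $s<s'$. The Jacobian of $F_{s'}-F_s$ at $x_0$ is $(J-\mathrm{Id})\Jac F_s(x_0)$, where $J$ is the Jacobian around the cycle at $x_s$. It is invertible by the first part. So $x_0$ is an isolated zero of $F_{s'}-F_s$, and the whole path is algebraic over the field generated by the coefficients of the updates. The coefficients of the tests are algebraically independent over that field, so no test vanishes on the path.
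\end{proof}

\subsection{Paths in Hypersurfaces}
The proof of (R1) starts from a fact of linear algebra.

\begin{lemma}\label{lem:linear}
Let $M_1,M_2,\ldots\in\mathrm{GL}_n(\C)$ and $w_1,w_2,\ldots\in\C^n\setminus\{0\}$. For an $n\times n$ matrix $X$ put
\[
v_s(X)=XM_1XM_2\cdots M_{s-1}Xw_s.
\]
If $1\le s_1<\dots<s_n$, then $\det(v_{s_1}(X),\dots,v_{s_n}(X))$ is a nonzero polynomial in the entries of $X$.
\end{lemma}
\begin{proof}
Choose $U\in\mathrm{GL}_n(\C)$ so that any $n$ columns of $[M_sU\mid w_s]$ are independent, for all $s\le s_n$. Then choose $W\in\mathrm{GL}_n(\C)$ so that all square submatrices of $Y_s=W[M_sU\mid w_s]$ are nonsingular for these $s$. Generic choices work in both steps. We evaluate the determinant at $X=UTW$, where $T=\mathrm{diag}(t,t^2,\dots,t^n)$.

Suppose that a nonzero row vector $\xi$ over $\K$ annihilates $v_{s_1},\dots,v_{s_n}$. Define nonzero row vectors by $\eta_1=\xi UT$ and $\eta_{s+1}=\eta_sWM_sUT$. The last entry of $\eta_sY_s$ is $\xi v_s$. Its first $n$ entries, multiplied by $T$, form $\eta_{s+1}$.

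Let $m_s\in\{1,\dots,n\}$ count the entries of $\eta_s$ of maximal absolute value. Scale $\eta_s$ to norm one. Its residue then has exactly $m_s$ nonzero entries. As all minors of $Y_s$ of size $m_s$ are nonzero, the residue of $\eta_sY_s$ has at most $m_s-1$ zero entries. The first nonzero entry of this residue therefore has an index $j\le m_s$. If $\xi v_s=0$, the last entry is one of the zeros, and so $j\le m_s-1$.

After multiplication by $T$, all entries beyond the $j$-th are strictly smaller than the $j$-th. Hence $m_{s+1}\le j$. Thus $m_1,\dots,m_{s_n+1}$ is a non-increasing sequence in $\{1,\dots,n\}$ that drops $n$ times, which is impossible.
\end{proof}

Let $\Gamma$ be the finite set of all roots of the $g_i$. By \eqref{eq:branch}, each $\varphi_\rho$ contracts $\cO^n$ by the factor $\tau$. So
\[
\pi(\omega)=\lim_{s\to\infty}\varphi_{\omega_0}\circ\dots\circ\varphi_{\omega_{s-1}}(0)
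\]
defines a continuous map $\pi:\Gamma^{\mathbb N}\to\cO^n$. If $\omega$ and $\omega'$ first differ at the index $s$, then \eqref{eq:branch} gives
\begin{equation}\label{eq:secant}
\pi(\omega')-\pi(\omega)=t^s\bigl(M_{\omega_0}AM_{\omega_1}A\cdots M_{\omega_{s-1}}A(\omega_s'-\omega_s)+u\bigr),\qquad\|u\|\le\tau .
\end{equation}

\begin{lemma}\label{lem:countable}
For every nonzero $h\in\K[x]$, the set $\{\omega:h(\pi(\omega))=0\}$ is countable.
\end{lemma}
\begin{proof}
The set is closed. If it is uncountable, it contains a nonempty perfect set $\Sigma$. Replace $h$ by a nonzero polynomial of least degree that vanishes on $\pi(\Sigma)$. By minimality, $\xi=\Jac h(\pi(\omega))$ is nonzero for some $\omega\in\Sigma$. Scale $h$ so that $\|\xi\|=1$.

As $\Sigma$ is perfect, for infinitely many $s$ there is an $\omega'\in\Sigma$ that first differs from $\omega$ at $s$. Taylor's formula gives $|\xi(\pi(\omega')-\pi(\omega))|\le C\tau^{2s}$, with $C$ independent of $s$. For large $s$, it follows from \eqref{eq:secant} that the nonzero residue of $\xi M_{\omega_0}$ annihilates
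\[
AM_{\omega_1}A\cdots M_{\omega_{s-1}}A(\omega'_s-\omega_s).
\]
The roots and the matrices $M_\rho$ are defined over $\Bbbk$, and the entries of $A$ are algebraically independent over $\Bbbk$. By Lemma~\ref{lem:linear}, these vectors are linearly independent for any $n$ distinct values of $s\geq1$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:subvariety}
Let $F$ be a nonempty composition of updates of the expanding program. There is no irreducible closed subvariety $V\subset\K^n$ with $0<\dim V<n$ and $F(V)=V$.
\end{lemma}
\begin{proof}
Suppose that $V$ exists. By the condition on leading forms, $F$ is finite and extends to an endomorphism of $\mathbb P^n$ given by forms of some degree $d\ge2$. By the projection formula, $F:V\to V$ has degree $d^{\dim V}\ge2$.

By \eqref{eq:escape}, every backward orbit in $V$ enters $\cO^n$. Thus $V=\bigcup_{b\geq0}F^b(V\cap\cO^n)$. Since $\K$ is uncountable, $V$ is not a countable union of proper closed subsets. Hence $V\cap\cO^n$ is Zariski dense in $V$. In particular, for every $b$ it contains a point with at least $2^b$ distinct $F^b$-preimages in $V$.

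Let $\Phi$ be the finite set of inverse branches of $F$ on $\cO^n$. Each is a composition of maps $\varphi_\rho$ and so corresponds to a word over $\Gamma$ of a fixed length. Call a word $\psi_1\cdots\psi_b$ over $\Phi$ \emph{live} if $\psi_1\circ\dots\circ\psi_b(\cO^n)$ meets $V$. We have just shown that there are at least $2^b$ live words of length $b$. Prefixes of live words are live. So are suffixes, because $F(V)=V$.

Let $\Sigma\subseteq\Phi^{\mathbb N}$ be the subshift of sequences all of whose prefixes are live, and let $\Sigma_b$ be its set of prefixes of length $b$. By K\"onig's lemma there is a $b'$ such that every live word of length $b+b'$ begins with an element of $\Sigma_b$. Cutting a live word of length $jb+b'$ into blocks gives
\[
2^{jb+b'}\le|\Sigma_b|^j\,|\Phi|^{b'}\quad\text{for all }j.
\]
Therefore $|\Sigma_b|\ge2^b$, and $\Sigma$ has positive topological entropy. A countable subshift has entropy zero by the variational principle \cite{Walters}, since its ergodic measures are carried by periodic orbits. So $\Sigma$ is uncountable.

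Regard $\Sigma$ as a subset of $\Gamma^{\mathbb N}$. Each point of $\pi(\Sigma)$ is a limit of points of $V$, hence lies in $V$. As $V$ is contained in a hypersurface, this contradicts Lemma~\ref{lem:countable}.
\end{proof}

\begin{theorem}[Genericity]\label{thm:generic}
Given a format and $D$, one can compute $N$ and a nonzero $\Delta_0\in\Q[\theta]$ such that every $\theta\in\C^\nu$ with $\Delta_0(\theta)\ne0$ is $(D,N)$-regular.
\end{theorem}
\begin{proof}
We first show that the expanding program satisfies (R1) for some $N$. For a label word $w$, let $Z_w$ be the constructible set of pairs $(h,x_0)$ such that $h\neq0$ has degree at most $D$ and the path from $x_0$ with labels $w$ is non-repeating and lies in $\{h=0\}$. Suppose that (R1) fails for all $N$. By K\"onig's lemma, some infinite word has $Z_w\ne\emptyset$ for all its prefixes $w$. Over an uncountable algebraically closed field, a decreasing sequence of nonempty constructible sets has a common point. So there is an infinite non-repeating path inside a hypersurface.

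The Zariski closures of the tails of this path stabilize at a set $Y$ with $0<\dim Y<n$. Let $V$ be a component of $Y$ of maximal dimension. For some label $i$, the points $x_s\in V$ of the tail with $i_s=i$ are dense in $V$, and so $f_i(V)\subseteq Y$. Since $f_i$ is finite, $f_i(V)$ is again a component of maximal dimension. There are finitely many components, so one of them is mapped onto itself by a nonempty composition of updates. This contradicts Lemma~\ref{lem:subvariety}.

Together with Lemmas~\ref{lem:transverse} and~\ref{lem:lasso}, this shows that (R1)--(R5) hold generically for some $N$. To find one, eliminate quantifiers for $N=1,2,\dots$ until the generic truth value is true. Take for $\Delta_0$ the product of the nonzero polynomials in the resulting formula.
\end{proof}

\section{From Invariants to Robust Safety}\label{sec:robust}

Fix a real $M$-bounded program that is $(D,N)$-regular over $\C$, and a semialgebraic invariant $I$ of degree at most $D$. Let $h$ be the product of the polynomials describing $I$, with $h=1$ if there are none. The sets
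\[
\Omega=\{x\in I:h(x)\ne0\},\qquad\Omega'=\{x\notin I:h(x)\ne0\}
\]
are open. Put $S=\Pre^+\cup\Omega$ and $T=\Bad^+\cup\Omega'$. For $\eta>0$, these contain the compact sets
\[
S_\eta=\Pre^+\cup\{x\in\B\cap I:|h(x)|\ge\eta\},\qquad
T_\eta=\Bad^+\cup\{x\in\B\setminus I:|h(x)|\ge\eta\}.
\]

\subsection{Exact Traces}
Traces use the closed guards, so the next statement needs an argument.

\begin{lemma}\label{lem:exact}
No trace leads from $S$ to $T$.
\end{lemma}
\begin{proof}
Take a shortest such trace. Its points $x_1,\dots,x_{\ell-1}$ are distinct and lie in $\{h=0\}$, so $\ell\le N+1$ by (R1). For each $s<\ell$ choose a closed cell of $G_{i_s}$ containing $x_s$. If $x_0\notin\Omega$, choose a closed cell of $\Pre$ containing $x_0$. If $x_\ell\notin\Omega'$, choose a closed cell of $\Bad$ containing $x_\ell$. As the two groups of tests are disjoint, these cells prescribe at most one sign for each function $c_j\circ F_s$.

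By (R5), an arbitrarily small change of $x_0$ makes all the prescribed signs strict. It preserves membership of the endpoints in the open sets $\Omega$ and $\Omega'$. The new path starts in $\Pre^-\cup\Omega\subseteq I$ and satisfies the guards $G_{i_s}^-\subseteq G_{i_s}$, so it stays in $I$. But it ends in $\Bad^-\cup\Omega'$, which is disjoint from $I$.
\end{proof}

Let $\Fwd\supseteq S$ be the set of endpoints of traces that start in $S$. Let $\Bwd\supseteq T$ be the set of initial points of traces that end in $T$. By Lemma~\ref{lem:exact},
\begin{equation}\label{eq:separate}
\text{no trace leads from $\Fwd$ to $\Bwd$.}
\end{equation}
On a shortest trace from $S$ to a given point, $x_1,\dots,x_\ell$ are distinct and avoid both $\Omega$ and $\Omega'$. Hence $\ell\le N$ by (R1). The same argument applies to $\Bwd$. So both sets can be defined using only traces of length at most $N$.

\subsection{Shadowing near Short Cycles}
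Let $E$ be the set of points on real cycles of length at most $N$. By (R3) these points are nonsingular zeros of maps $F_\ell-\mathrm{id}$, so B\'ezout's theorem bounds $|E|$ in terms of the format and $N$. By (R2), each $z\in E$ has a unique label $i(z)$ that starts a lasso of length at most $2N+1$. The map $z\mapsto z'=f_{i(z)}(z)$ permutes $E$, with orbits of length at most $N$. Put $A_z=\Jac f_{i(z)}(z)$.

The product of the $A_z$ around an orbit is real and invertible. It has no eigenvalue of modulus one, since that eigenvalue and its conjugate would violate (R3). Choose adapted norms on the stable and unstable subspaces along each orbit. This gives invertible real matrices $Q_z$ and a number $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:hyp}
Q_{z'}A_zQ_z^{-1}=\mathrm{diag}(A_z^{\rm s},A_z^{\rm u}),\qquad\|A_z^{\rm s}\|\le\lambda,\quad\|(A_z^{\rm u})^{-1}\|\le\lambda .
\end{equation}
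The block sizes are constant along each orbit, and one block may be empty. By (R4) and continuity, we can then choose $L\ge1$ and $\delta>0$ such that
\begin{equation}\label{eq:small}
\begin{gathered}
L\ge2(1-\lambda)^{-1}\|Q_z\|\,\|Q_{\tilde z}^{-1}\|\ \text{ for all }z,\tilde z\in E,\qquad\text{the balls $\B(z,2\delta)$ are disjoint},\\
\text{on $\B(z,2\delta)$ no test vanishes and }\|\Jac f_{i(z)}-A_z\|\le1/(2L).
\end{gathered}
\end{equation}
A step from $x_s$ to $x_{s+1}$ \emph{follows $E$} if $x_s\in\B(z,\delta)$, $i_s=i(z)$ and $x_{s+1}\in\B(z',\delta)$ for some $z\in E$. The next lemma is the classical shadowing argument (see \cite{Palmer}) with explicit constants.

\begin{lemma}\label{lem:shadow}
Let $2L\eps\le\delta$. If all steps of an $\eps$-trace $(x_s)$ follow $E$, then there is a trace $(y_s)$ with $\|y_s-x_s\|\le2L\eps$ for all $s$.
\end{lemma}
\begin{proof}
Since the balls are disjoint, $x_s\in\B(z_s,\delta)$ with $z_{s+1}=z_s'$. Consider the equations $u_{s+1}=A_{z_s}u_s+v_s$. In the coordinates \eqref{eq:hyp}, solve the stable part forwards from zero at the first index, and the unstable part backwards from zero at the last index. This defines a linear solution operator $v\mapsto\mathcal Lv$ of norm at most $L$ for the maximum norm over $s$.

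Put $v_s(u)=f_{i_s}(x_s+u_s)-x_{s+1}-A_{z_s}u_s$. Then $\|v(0)\|\le\eps$, and $v$ has Lipschitz constant at most $1/(2L)$ on $\|u\|\le\delta$. So $u\mapsto\mathcal Lv(u)$ is a contraction of the ball $\|u\|\le2L\eps$ into itself. Its fixed point gives a path $y_s=x_s+u_s$. The tests have the same signs at $y_s$ as at $x_s$, so this path is a trace.
\end{proof}

\subsection{Noisy Traces}

\begin{lemma}\label{lem:local}
There are $\eta,\kappa>0$ with the following properties.
\begin{enumerate}[label=(L\arabic*)]
\item In every $\eta$-trace of length $2N+1$ on which $|h|\le\eta$, the step from $x_N$ to $x_{N+1}$ follows $E$.
\item Every $\kappa$-trace of length $2N+1$ that starts within distance $\kappa$ of $S_\eta$ has an index $s\ge N+1$ with $\B(x_s,\kappa)\subseteq\Fwd$.
\item Every $\kappa$-trace of length $2N+1$ that ends in $T_\eta$ has an index $s\le N$ with $\B(x_s,\kappa)\subseteq\Bwd$.
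\item No $\kappa$-trace of length at most $4N+2$ starts within distance $\kappa$ of $S_\eta$ and ends in $T_\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose $\eta$ first and then $\kappa$. If a property fails for arbitrarily small values of the number being chosen, then by boundedness a subsequence of the counterexamples has fixed labels and converges to a trace $(y_s)$. In each case we derive a contradiction from this limit.

(L1) The limit lies in $\{h=0\}$. By (R1), both $y_0,\dots,y_N$ and $y_{N+1},\dots,y_{2N+1}$ contain repetitions. The first gives $y_b\in E$ for some $b\le N$. The second shows that every $y_s$ with $s\le N$ starts a lasso along the trace. By (R2) and induction from $s=b$, we obtain $y_N\in E$, $i_N=i(y_N)$ and $y_{N+1}=y_N'$. So the middle steps of the approximating traces eventually follow $E$.

(L2) Here $y_0\in S$, and it suffices to find $s\ge N+1$ with $y_s$ in the interior of $\Fwd$. If $h(y_s)\ne0$ for some such $s$, then $y_s\in\Omega$ by Lemma~\ref{lem:exact}, and we are done. Otherwise (R1) gives $y_s=y_{s'}$ with $N+1\le s<s'$. By (R4), no test vanishes on the trace. Hence all points near $y_0$ belong to $S$ and start traces with the same labels. Each of $y_0,\dots,y_{s-1}$ starts a lasso, so $F_s$ is a local diffeomorphism at $y_0$ by (R2). Thus $\Fwd$ contains a neighborhood of $y_s$.

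(L3) Here $y_{2N+1}\in T$, and it suffices to find $s\le N$ with $y_s$ in the interior of $\Bwd$. If $h(y_s)\ne0$ for some such $s$, then $y_s\in\Omega'$ by Lemma~\ref{lem:exact}. Otherwise (R1) and (R4) show that no test vanishes on the trace. Then all points near $y_0$ start traces that end in $T$.

(L4) The limit would contradict Lemma~\ref{lem:exact}.
\end{proof}

\begin{theorem}[Robustness]\label{thm:robust}
Let an $M$-bounded, $(D,N)$-regular program have a semialgebraic invariant of degree at most $D$. For any data satisfying \eqref{eq:hyp}, \eqref{eq:small} and (L1)--(L4), the program is $\eps$-safe whenever
\begin{equation}\label{eq:eps}
0<\eps\le\min\{1,\ \eta,\ \kappa/(2L),\ \delta/(2L)\}.
\end{equation}
\end{theorem}
\begin{proof}
Otherwise some $\eps$-trace starts within distance $\eps$ of $S_\eta$ and ends in $T_\eta$. Take a shortest one, $x_0,\dots,x_\ell$. By (L4), $\ell>4N+2$. The points $x_1,\dots,x_{\ell-1}$ lie in $\B$ and, by minimality, outside $S_\eta\cup T_\eta$. So $|h|<\eta$ at these points. By (L1), every step between $x_{N+1}$ and $x_{\ell-N-1}$ follows $E$.

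Apply (L2) to the first $2N+1$ steps and (L3) to the last $2N+1$ steps. We obtain indices
\[
N+1\le s\le2N+1<\ell-2N-1\le s'\le\ell-N-1
\]
with $\B(x_s,\kappa)\subseteq\Fwd$ and $\B(x_{s'},\kappa)\subseteq\Bwd$. Since $2L\eps\le\kappa$, Lemma~\ref{lem:shadow} applied to $x_s,\dots,x_{s'}$ gives a trace from $\Fwd$ to $\Bwd$. This contradicts \eqref{eq:separate}.
\end{proof}

\subsection{A Polynomial Margin}
The definition of $\eps$-safety involves traces of all lengths. The hypotheses of Theorem~\ref{thm:robust} do not, and this yields a uniform bound.

\begin{theorem}[Margin]\label{thm:margin}
Given a format, $M$ and $D$, one can compute a nonzero $\Delta_1\in\Q[\theta]$ with the following property. If an $M$-bounded program $\theta$ has a semialgebraic invariant of degree at most $D$ and $\Delta_1(\theta)\ne0$, then $|\Delta_1(\theta)|\le1$ and the program is $|\Delta_1(\theta)|$-safe.
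\end{theorem}
\begin{proof}
Take $N$ and $\Delta_0$ from Theorem~\ref{thm:generic}. Let $\Theta$ be the set of $M$-bounded programs with $\Delta_0(\theta)\ne0$ that have a semialgebraic invariant of degree at most $D$. Consider the following statement about $(\theta,\eps)$:
\begin{quote}
$\theta\in\Theta$, and there are such an invariant $I$, with its polynomial $h$, and data $(Q_z)_{z\in E}$, $\lambda$, $L$, $\delta$, $\eta$, $\kappa$ satisfying \eqref{eq:hyp}, \eqref{eq:small}, (L1)--(L4) and \eqref{eq:eps}.
\end{quote}
This can be written effectively as a first-order formula over $\R$ with rational coefficients. Indeed, $I$ has finitely many possible Boolean shapes, $E$ is definable and of bounded size, and all traces involved, including those defining $\Fwd$ and $\Bwd$, have length at most $4N+2$.

For $\theta\in\Theta$, let $\eps^*(\theta)$ be the supremum of the $\eps$ that satisfy the statement. We have shown that the data exist, so $0<\eps^*(\theta)\le1$. By Theorem~\ref{thm:robust}, the program is $\eps$-safe for $0<\eps<\eps^*(\theta)$.

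Compute a quantifier-free description of the graph of $\eps^*$, and let $g\in\Q[\theta,y]$ be the product of the nonzero polynomials in it. A graph has empty interior, so $g$ vanishes on it. Since $\eps^*>0$, we may divide $g$ by a power of $y$ and assume that $g=g_0(\theta)+y\,g_1(\theta,y)$ with $g_0\ne0$. Let $C\geq1$ be a rational bound for $|g_1|$ and $|\Delta_0|$ on $[-M,M]^\nu\times[0,1]$. Then $|g_0(\theta)|\le C\eps^*(\theta)$ on $\Theta$. The polynomial $\Delta_1=\Delta_0g_0/(2C^2)$ vanishes wherever $\Delta_0$ does and satisfies $|\Delta_1|\le\eps^*/2$ on $\Theta$.
\end{proof}

\section{Completeness of the SDP Hierarchy}\label{sec:sdp}

\subsection{From Robust Safety to Clusters}
The first lemma below is the usual converse barrier construction (compare \cite{Ratschan,Bournez}). The second is the convergence argument of \cite{Lasserre,Wang}.

\begin{lemma}[Strict Invariants]\label{lem:strict}
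There is a computable integer $C_1\geq1$, depending only on the format and $M$, such that every $M$-bounded $\eps$-safe program with $0<\eps\le1$ has a strict polynomial invariant of degree at most $C_1/\eps$.
\end{lemma}
\begin{proof}
If $\Pre^+$ is empty, take $P=1$. Otherwise let $U$ be the set of endpoints of $\eps$-traces that start within distance $\eps$ of $\Pre^+$, and put $Y=\Pre^+\cup\bigcup_if_i(U\cap G_i^+)$. Every point at distance less than $\eps$ from $Y$ belongs to $U$, and $U\cap\Bad^+=\emptyset$.

Fix a cube, depending only on the format and $M$, that contains $\B$ and all $f_i(\B)$. By Jackson's theorem \cite{NS}, each $1$-Lipschitz function on this cube is uniformly within $C/q$ of a polynomial of degree at most $q$, where $C$ is explicit and depends only on the cube. Hence some $P$ of degree at most $\lceil4C/\eps\rceil$ is within $\eps/4$ of $\operatorname{dist}(x,Y)-\eps/2$ on the cube. Then $P<0$ on $Y$, and every point of the cube with $P\le0$ lies in $U$. The three conditions on a strict invariant follow.
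\end{proof}

\begin{lemma}[Soundness and Convergence]\label{lem:cluster}
For a bounded program, let $V_q$ be the set of $a\in\mathcal A$ such that $P_a$ is a strict polynomial invariant. Then $R_{q,r}\subseteq V_q$, and $\mu(V_q\setminus R_{q,r})\to0$ as $r\to\infty$. If a strict polynomial invariant of degree at most $q$ exists, then $\mu(R_{q,r})>0$ for all large $r$.
\end{lemma}
\begin{proof}
Put $J_Z(a)=\max(\{-1\}\cup\{l_Z(a,x):(a,x)\in\mathbf K_Z\})$. Since $\mathbf K_Z$ is compact, $J_Z$ is bounded and upper semicontinuous. We have $V_q=\{a:J_Z(a)<0\text{ for all }Z\}$. Every feasible $p$ in \eqref{eq:sdp} satisfies $p\ge J_Z$ on $\mathcal A$, so $R_{q,r}\subseteq V_q$.

The function $J_Z$ is a decreasing limit of continuous functions. By the Weierstrass theorem there are thus polynomials $p>J_Z$ with $\int(p-J_Z)\,d\mu$ arbitrarily small. By Putinar's theorem each of them is feasible for large $r$. Hence $\int(p_{Z,r}-J_Z)\,d\mu\to0$. For every $\beta>0$,
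\[
\mu\{J_Z<0\le p_{Z,r}\}\le\mu\{-\beta<J_Z<0\}+\beta^{-1}\!\int(p_{Z,r}-J_Z)\,d\mu .
\]
Letting $r\to\infty$ and then $\beta\to0$ proves convergence. Finally, a strict invariant can be scaled to have its coefficients in $\mathcal A$. The set $V_q$ is relatively open in $\mathcal A$, so it then has positive measure.
\end{proof}

\subsection{Generic Completeness}

\begin{theorem}[Generic Completeness]\label{thm:main}
Given a format as in Definition~\ref{def:format} and integers $M$ and $D$, one can compute a nonzero $\Delta\in\Q[\theta]$ with the following property. Let $\theta$ be an $M$-bounded program with $\Delta(\theta)\ne0$ that has a semialgebraic invariant of degree at most $D$. Then
\begin{enumerate}
\item the program is $|\Delta(\theta)|$-safe;
\item it has a strict polynomial invariant of degree at most $1/|\Delta(\theta)|$;
\item for every $q\ge1/|\Delta(\theta)|$ and all sufficiently large $r$, the cluster $R_{q,r}$ has positive measure and consists of strict polynomial invariants.
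\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Delta=\Delta_1/C_1$, and apply Theorem~\ref{thm:margin} and Lemmas~\ref{lem:strict} and~\ref{lem:cluster}.
\end{proof}

\begin{corollary}\label{cor:ae}
Fix a format. The following are equivalent for every bounded program whose coefficients are algebraically independent over $\Q$, and hence for almost every bounded program:
\begin{enumerate}[label=(\roman*)]
\item it has a semialgebraic invariant;
\item it is $\eps$-safe for some $\eps>0$;
\item it has a strict polynomial invariant;
\item $R_{q,r}\ne\emptyset$ for some $q$ and $r$.
\end{enumerate}
\end{corollary}
\begin{proof}
No nonzero rational polynomial vanishes at $\theta$, so Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii). Lemma~\ref{lem:strict} gives (ii)$\Rightarrow$(iii), and Lemma~\ref{lem:cluster} gives (iii)$\Rightarrow$(iv)$\Rightarrow$(i).
\end{proof}

A null set could contain every program with rational coefficients. For fixed $M$ and $D$, however, the exceptions lie in a single hypersurface, and this gives more.

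\begin{corollary}[Random Perturbations]
Fix a format, $M$ and $D$. Call a program \emph{provable} if it is $M$-bounded and has a semialgebraic invariant of degree at most $D$. There are $C,\alpha>0$ such that the following hold.
\begin{enumerate}
\item Draw each coefficient independently and uniformly from a set of $b$ rational numbers. The probability that the program is provable but all $R_{q,r}$ are empty is at most $C/b$.
\item Let $\theta_0\in\R^\nu$, $0<\sigma\le1$ and $q\geq1$, and draw $\theta$ uniformly from $\theta_0+[-\sigma,\sigma]^\nu$. The probability that the program is provable but has no strict polynomial invariant of degree at most $q$ is at most $C\sigma^{-1}q^{-\alpha}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $d=\deg\Delta$. The first event implies $\Delta(\theta)=0$, which has probability at most $d/b$ by the Schwartz--Zippel lemma \cite{Schwartz}.

The second event implies $|\Delta(\theta)|<1/q$. If $d=0$, this is impossible for large $q$, and the bound follows by enlarging $C$. Let $d\ge1$, and let $Q$ be the cube from which $\theta$ is drawn. The Brudnyi--Ganzburg inequality \cite{BG} states that
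\[
\sup_Q|\Delta|\le\bigl(4\nu\,\mu(Q)/\mu(X)\bigr)^d\sup_X|\Delta|
\]
for every $X\subseteq Q$ of positive measure. The leading form of $u\mapsto\Delta(\theta_0+\sigma u)$ is $\sigma^d$ times that of $\Delta$. By equivalence of norms, $\sup_Q|\Delta|\ge c\sigma^d$ with $c>0$ independent of $\theta_0$ and $\sigma$. Taking $X=Q\cap\{|\Delta|<1/q\}$ gives $\mu(X)/\mu(Q)\le4\nu\sigma^{-1}(cq)^{-1/d}$.
\end{proof}

\begin{remark}
The exceptional set cannot be dropped. Take $f(x)=x-x^2$, $\Pre=[\frac14,\frac12]$, $G_1=[-1,1]$ and $\Bad=[-3,-1)$. Then $[0,\frac12]$ is an invariant. But every run tends to $0$, and an arbitrarily small push to the left of $0$ leads to $\Bad$. So the program is not $\eps$-safe for any $\eps>0$.

The separation of initial tests from loop tests is also needed. Suppose that a single test $c$, close to $\|x\|^2-1$, defines $\Pre=G_1=\{c\le0\}$, that $\Bad$ is a bounded shell adjoining this set in $\{c>0\}$, and that the update is close to $x\mapsto x/2$. Then $\Pre$ is an invariant, but $\Pre^+$ meets $\Bad^+$ for all nearby coefficients.
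\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

For generic bounded programs of the formats in Definition~\ref{def:format}, the existence of a semialgebraic invariant implies robust safety. Disjunctions, equalities and invariants without a margin may shorten a safety proof, but they enlarge the class of programs that the SDP hierarchy verifies by only a null set. For invariants of a fixed degree and a fixed bound $M$, the exceptions lie in one computable hypersurface.

Several questions remain open. Lemma~\ref{lem:subvariety} fails for affine updates in dimension at least two, so formats with degree bound one need another argument. Sparse families, in which only some coefficients vary, may lie entirely inside $\{\Delta=0\}$. Explicit bounds on $N$, on $\deg\Delta$ and on the relaxation order would turn Theorem~\ref{thm:main} into a complexity bound. It would also be interesting to prove an analogue for polynomial differential equations and hybrid systems.

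\begin{thebibliography}{99}\small
\bibitem{AB} E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. LICS, 2001.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BC} C. Bonatti and S. Crovisier. R\'ecurrence et g\'en\'ericit\'e. \emph{Invent. Math.} 158, 2004.
\bibitem{Bournez} O. Bournez. One polynomial field for every Euler step and the flow: polynomial dynamics for P and PSPACE. arXiv:2610.40025, 2026.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{Chatterjee} K. Chatterjee, H. Fu, A. K. Goharshady and E. K. Goharshady. Polynomial invariant generation for non-deterministic recursive programs. PLDI, 2020.
\bibitem{Fakhruddin} N. Fakhruddin. The algebraic dynamics of generic endomorphisms of $\mathbb P^n$. \emph{Algebra Number Theory} 8, 2014. arXiv:1211.7198.
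\bibitem{Franzle} M. Fr\"anzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. CSL, 1999.
\bibitem{Kapur} D. Kapur. A quantifier-elimination based heuristic for automatically generating inductive assertions for programs. \emph{J. Syst. Sci. Complex.} 19, 2006.
\bibitem{Lasserre} J. B. Lasserre. Tractable approximations of sets defined with quantifiers. \emph{Math. Program.} 151, 2015.
\bibitem{Neumann} E. Neumann. Deciding robust instances of an escape problem for dynamical systems in Euclidean space. arXiv:2506.21481, 2025.
\bibitem{NS} D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}. Birkh\"auser, 1964.
\bibitem{Palmer} K. Palmer. \emph{Shadowing in Dynamical Systems}. Kluwer, 2000.
\bibitem{PQ} A. Platzer and L. Qian. Differential equation inductive robustness axiomatization. arXiv:2606.18685, 2026.
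\bibitem{Putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42, 1993.
\bibitem{Ratschan} S. Ratschan. Converse theorems for safety and barrier certificates. \emph{IEEE Trans. Automat. Control} 63, 2018.
\bibitem{Schwartz} J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27, 1980.
\bibitem{Walters} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{Wang} Q. Wang, B. Xue, N. Zhan, L. Zhi and Z.-H. Yang. Synthesizing invariant clusters for polynomial programs by semidefinite programming. arXiv:1903.04668.
\bibitem{Wu} H. Wu, Q. Wang, B. Xue, N. Zhan, L. Zhi and Z.-H. Yang. Synthesizing invariants for polynomial programs by semidefinite programming. \emph{ACM Trans. Program. Lang. Syst.} 47, 2025.
\end{thebibliography}

\end{document}
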